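\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ord}{\mathrm{O}}

\title{Lazy and Fast Greedy MAP Inference without Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy selection is the standard approach to maximum a posteriori (MAP) inference for determinantal point processes. Hemmi, Oki, Sakaue, Fujii, and Iwata showed that it can be carried out exactly while most entries of a Cholesky factor are left uncomputed, and they bounded the running time by the number of entries that are computed. Their proof relates the algorithm to two earlier algorithms and uses the submodularity of the log-determinant. This paper gives a direct proof of their theorem. To rule out an item that the algorithm has skipped, we imagine selecting it. The assignments that would be executed already form a triangular factorization, and they only subtract squares from the item's priority. The proof needs neither of the earlier algorithms, nor submodularity, nor orthogonal projections.
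\end{abstract}

\section{Introduction}

A determinantal point process (DPP) gives each set of items a probability proportional to a principal minor of a kernel matrix, and so favors sets of dissimilar items. The model goes back to Macchi~\cite{Macchi} and is now a common tool in machine learning~\cite{KT}. Finding a most probable set, known as \emph{maximum a posteriori} (MAP) inference, is NP-hard~\cite{KLQ}. The usual recourse is \textsc{Greedy}, which repeatedly adds the item that makes the determinant largest.

There are two well-known ways to save work in \textsc{Greedy}. Minoux's \textsc{LazyGreedy}~\cite{Minoux} re-evaluates an item only when its outdated score is the highest. The \textsc{FastGreedy} algorithm of Chen, Zhang, and Zhou~\cite{CZZ} obtains all scores by extending a Cholesky factor one column at a time. Hemmi et al.~\cite{HOSFI} merged the two into \textsc{LazyFastGreedy}. Their main theorem \cite[Theorem~3.2]{HOSFI} says that it greedily selects up to $k$ of $n$ vectors in $\R^d$ in $\Ord(nd+U(d+\log n))$ time, where $U$ counts the off-diagonal entries it computes, and gives best- and worst-case bounds.

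Their correctness proof has four links. The analysis of \textsc{FastGreedy} identifies its scores with marginal gains. A row-independence observation transfers this to delayed updates. Submodularity makes old gains upper bounds on current gains. The algorithm therefore simulates \textsc{LazyGreedy}.

\textbf{Our contribution} is a self-contained proof of the whole theorem, for the same algorithm, that does without this chain. The point is that we never need to know what an outdated score represents. We only need to know what would happen to it if its item were selected now.

\begin{enumerate}
\item We derive correctness from one inequality (Lemma~\ref{lem:key}). Its proof rearranges two lines of pseudocode and takes the determinant of a triangular matrix.
\item We obtain all three time bounds from one count (Theorem~\ref{thm:main}). The best-case bound needs no separate analysis of the priority queue, and it holds for every run with $U=\Ord(k^2)$.
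\end{enumerate}

\subsection{Related work}

The algorithm and the theorem are due to Hemmi et al.~\cite{HOSFI}, as is the idea of charging queue operations to computed entries. Accepting a fresh score that beats all upper bounds is the idea of Minoux~\cite{Minoux}. The equality case of Lemma~\ref{lem:key} is the determinant identity used by Chen et al.~\cite[Eq.~(5)]{CZZ}, which we reprove. They start from a Cholesky factorization and derive the updates, whereas we start from the updates and check the product. This entrywise check is classical, and so is the decrease of the diagonal during Cholesky elimination; see~\cite{Higham} for background. The device of allowing a complex square root until a determinant settles its sign appears, for example, in~\cite{Morrow}. We claim only the shorter route from these facts to the theorem.

There is also a geometric route to greedy determinant maximization, through column-pivoted QR factorization~\cite{BG,CM}. Maung and Schweitzer~\cite{MS} showed that pivoted QR can skip calculations without changing the selected columns. More recently, Shabat~\cite{Shabat} wrote out the interpretation of pivoted Cholesky factorization as Gram--Schmidt orthogonalization. (There, ``lazy'' means that kernel entries are evaluated on demand; all candidates are still updated in every step.) Ipsen and Saibaba~\cite{IS} gave a short proof of submodularity by projections and analyzed both pivoted factorizations as greedy algorithms. Section~\ref{sec:compare} compares our proof with this route and with the original one.

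\section{Background}

We write $[n]=\{1,\dots,n\}$ and $\overline S=[n]\setminus S$. The principal submatrix of $L\in\R^{n\times n}$ on $S\subseteq[n]$ is $L[S]$, and $\det L[\emptyset]=1$. Arithmetic operations, square roots, and comparisons are exact and have unit cost. We use a binary heap, which is built on $n$ keys in $\Ord(n)$ time and supports insertion and reading or removing a maximum in $\Ord(\log n)$ time.

\paragraph{DPP MAP inference.}
The input consists of vectors $\bm\phi_1,\dots,\bm\phi_n\in\R^d$ and a positive integer $k\le\min\{n,d\}$. The kernel $L$ is their Gram matrix, $L_{i,j}=\langle\bm\phi_i,\bm\phi_j\rangle$, so evaluating an entry takes $\Ord(d)$ time. We have $\det L[S]\ge0$, with equality exactly when the vectors indexed by $S$ are linearly dependent. The aim is to make $\det L[S]$ large subject to $|S|\le k$.

\paragraph{Greedy solutions.}
Starting from $S=\emptyset$, each step of \textsc{Greedy} adds an item $i\in\overline S$ that maximizes $\det L[S\cup\{i\}]$, with ties broken arbitrarily. When $\det L[S]>0$, as will be the case at every step below, this is the same as maximizing the \emph{marginal gain} $\log\det L[S\cup\{i\}]-\log\det L[S]$. A \emph{greedy solution} is a set built by $k$ such steps, or by fewer if no further item increases the determinant.

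\subsection{Lazy and fast greedy algorithm}

Algorithm~\ref{alg} is \cite[Algorithm~2]{HOSFI} with two changes of notation. First, $V$ is an $n\times k$ array whose column $t$ is their column $j_t$. Second, we store a \emph{key} $p_i$ where they store $d_i=\sqrt{p_i}$. We will see that keys are never negative, so the two forms compute the same entries and make the same decisions. The keys of the items in $\overline S$ are kept in a heap.

\begin{algorithm}[ht]
\caption{\textsc{LazyFastGreedy}~\cite{HOSFI}}\label{alg}
\begin{algorithmic}[1]
\State $S\gets\emptyset$; \ $p_i\gets L_{i,i}$ and $u_i\gets0$ for all $i\in[n]$ \label{line:init}
\While{$|S|<k$}
  \State Pick $i\in\overline S$ with the largest $p_i$; leave the loop if $p_i\le1$ \label{line:pick}
  \State \Call{UpdateRow}{$i$} \label{line:update}
  \If{$p_i\ge p_{i'}$ for all $i'\in\overline S$} \label{line:test}
    \State $j_{|S|+1}\gets i$; \ $S\gets S\cup\{i\}$ \Comment{$i$ is \emph{accepted}}
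  \EndIf
\EndWhile
\State \Return $S$
\Statex
\Function{UpdateRow}{$i$}
  \For{$t=u_i+1,\dots,|S|$}
    \State $V_{i,t}\gets\bigl(L_{i,j_t}-\sum_{r<t}V_{i,r}V_{j_t,r}\bigr)/\sqrt{p_{j_t}}$ \label{line:V}
    \State $p_i\gets p_i-V_{i,t}^2$ \label{line:p}
  \EndFor
  \State $u_i\gets|S|$
\EndFunction
\end{algorithmic}
\end{algorithm}

Each entry of $V$ is written at most once. An accepted item is updated just before its acceptance and never afterwards, so from then on $u_{j_t}=t-1$ and its key is frozen.

Let $U$ be the final value of $\sum_i u_i$, which is the number of executions of Line~\ref{line:V}. Since $u_i\le k-1$, we always have $U\le kn$. Laziness \emph{works best} when entries are computed only for items that end up in $S$, and \emph{works worst} when all remaining items are updated in every step. For a run that selects $k$ items, these cases give $U=k(k-1)/2$ and $U=(k-1)(n-k/2)$, respectively.

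\section{Direct analysis of the lazy and fast greedy algorithm}

\subsection{Correctness and running time}

We first show that a key, however old, bounds the factor by which its item would multiply the determinant.

\begin{lem}\label{lem:key}
Consider any moment of Algorithm~\ref{alg}, outside a call to \textsc{UpdateRow}, at which $p_j>0$ for all $j\in S$, and let $i\in\overline S$. Then $\det L[S]>0$ and
\[
  \det L[S\cup\{i\}]\le p_i\det L[S],
\]
with equality if $u_i=|S|$.
\end{lem}

\begin{proof}
Run \textsc{UpdateRow}$(i)$ on a copy of the current state. This only subtracts squares of real numbers from $p_i$, and it does nothing if $u_i=|S|$. Hence it suffices to prove equality after the call.

Put $m=|S|$ and $j_{m+1}=i$. The operands of Line~\ref{line:V} never change after they are used. Solving that line for the entry of $L$, and summing the subtractions in Line~\ref{line:p}, gives
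\begin{equation}\label{eq:code}
\begin{aligned}
  L_{j_s,j_t}&=\sum_{r<t}V_{j_s,r}V_{j_t,r}+V_{j_s,t}\sqrt{p_{j_t}} &&(1\le t<s\le m+1),\\
  L_{j_s,j_s}&=\sum_{r<s}V_{j_s,r}^2+p_{j_s} &&(1\le s\le m+1).
\end{aligned}
\end{equation}
Since $L$ is symmetric, this says that $L[S\cup\{i\}]=CC^\top$ in the order $j_1,\dots,j_{m+1}$, where $C$ is the lower triangular matrix whose $s$th row is
\[
  \bigl(V_{j_s,1},\ \dots,\ V_{j_s,s-1},\ \sqrt{p_{j_s}},\ 0,\ \dots,\ 0\bigr).
\]
(We need not know the sign of $p_i$: any complex square root will do, with $\top$ the plain transpose.) The leading $m\times m$ block of $C$ factors $L[S]$ in the same way. Thus $\det L[S]=\prod_{j\in S}p_j>0$ and $\det L[S\cup\{i\}]=p_i\prod_{j\in S}p_j$.
\end{proof}

The main theorem of Hemmi et al.\ now follows.

\begin{thm}[{\cite[Theorem~3.2]{HOSFI}}]\label{thm:main}
The output of Algorithm~\ref{alg} is a greedy solution, and its running time is $\Ord(nd+U(d+\log n))$. This is $\Ord(kn(d+\log n))$ in the worst case. It is $\Ord((n+k^2)d)$ whenever $U=\Ord(k^2)$, and in particular when laziness works best.
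\end{thm}

\begin{proof}
An item is accepted only when its key is largest in $\overline S$. Its key is then frozen, and the other keys can only fall. So whenever Line~\ref{line:update} is reached, $p_j\ge p_i>1$ for all $j\in S$. Hence the divisors in Line~\ref{line:V} are positive, and Lemma~\ref{lem:key} applies after the call. It gives $p_i=\det L[S\cup\{i\}]/\det L[S]\ge0$, so no key is ever negative. If $i$ passes the test in Line~\ref{line:test}, then for every $i'\in\overline S$,
\begin{equation}\label{eq:greedy}
  \det L[S\cup\{i'\}]\le p_{i'}\det L[S]\le p_i\det L[S]=\det L[S\cup\{i\}].
\end{equation}
Thus every acceptance is a greedy step. If the algorithm stops in Line~\ref{line:pick}, all remaining keys are at most $1$, and by the lemma no item increases the determinant. (Should the last accepted key be $0$, the selected vectors are dependent, and the same conclusion is immediate.) The output is therefore a greedy solution.

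Every iteration that reaches Line~\ref{line:update} increases $|S|+\sum_i u_i$: either $u_i$ grows, or $p_i$ is unchanged and $i$ is accepted. So there are at most $k+U$ such iterations, each with $\Ord(1)$ heap operations. Initialization takes $\Ord(nd)$ time, and each of the $U$ executions of Lines~\ref{line:V}--\ref{line:p} takes $\Ord(d+k)=\Ord(d)$ time. As $k\log n\le nd$, the total is $\Ord(nd+U(d+\log n))$. The other two bounds follow by substituting $U\le kn$ and $U=\Ord(k^2)$, where for the latter we use
\[
  k^2\log n\le d\,k\log n\le d\,(k^2+\log^2 n)=\Ord((n+k^2)d).\qedhere
\]
\end{proof}

\begin{rem}
As in~\cite{HOSFI}, the stopping test reads a key before it is updated. The last accepted item may therefore have a nonpositive marginal gain, although it is still a best available item. For example, with $\bm\phi_1=(3,0)$, $\bm\phi_2=(2,1/2)$, and $k=2$, both items are accepted and the determinant falls from $9$ to $9/4$. To exclude such a step, add the condition $p_i>1$ to Line~\ref{line:test}. The proof above applies to this version without change.
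\end{rem}

\subsection{Comparison with earlier proofs}\label{sec:compare}

The argument in~\cite{HOSFI} first establishes what each outdated key means: $\log p_i$ is the marginal gain of $i$ with respect to $\{j_1,\dots,j_{u_i}\}$. This uses their Proposition~2.1, an induction over the steps of \textsc{FastGreedy} whose complete proof is in~\cite[Section~3]{CZZ}, together with their Observation~3.1 on row independence. It then compares the old gain with the current one by submodularity~\cite{Fan}, and concludes by simulating \textsc{LazyGreedy}.

A proof assembled from the geometric results also starts by interpreting the keys. One constructs a Gram--Schmidt basis, identifies the entries of $V$ with coordinates in it, and shows by induction that a key is a squared distance to a subspace \cite[Section~3]{Shabat}. One then converts distances into determinant ratios \cite[Lemma~3.4]{IS} and compares projections onto nested subspaces \cite[Theorem~3.5]{IS}.

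Our proof has no such first stage, and so it has no old gain or old distance to compare with the current one. The hypothetical call in Lemma~\ref{lem:key} replaces both steps by $x^2\ge0$. What remains is~\eqref{eq:code}, which is the pseudocode rearranged. Neither the existence nor the uniqueness of a Cholesky or QR factorization is assumed. In fact, Lemma~\ref{lem:key} and~\eqref{eq:greedy} hold, with the same proofs, for every real symmetric matrix $L$, even if it has no Gram representation and some of its principal minors are negative.

\subsection{Extension to other selection rules}

The proof of Lemma~\ref{lem:key} does not depend on how items are chosen. It only requires that an item be up to date when it joins $S$ and be left alone afterwards. Consequently, \eqref{eq:greedy} holds within any candidate set $R\subseteq\overline S$: if the selected keys are positive, an up-to-date item whose key is largest in $R$ has the largest marginal gain in $R$.

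This is the selection step in the lazy and fast versions of \textsc{RandomGreedy}, \textsc{StochasticGreedy}, and \textsc{InterlaceGreedy} in \cite[Appendix~A]{HOSFI}. There $R$ consists, respectively, of the items not yet ranked in the current step, of a random sample, and of the items outside both interlaced solutions. The same lemma thus justifies all three selection steps. Submodularity is still needed for the approximation guarantees of these algorithms.

\end{document}
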